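# How Many Conversations Are Unnecessary? Dimension-Free Optimal Scheduling in Conversational Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLiME algorithm of Liu, Li, Dai and Lui queries the user only when an uncertainty check finds an eigenvalue of the covariance matrix below a floor $\alpha t$. Its purpose is to avoid unnecessary conversations. We ask how close any policy can come to the fewest conversations that would have maintained the floor in hindsight, and how the answer depends on the checking function.

For every checking function and every tolerance $\varepsilon\in[0,1/2]$ on the floor, we identify an *effective number of checks* $\mu$. We prove that the optimal competitive ratio, taken over all dimensions, is $\Theta(\log^2\mu)$. A closed-form matrix update attains it, whereas the ratio of CLiME is $\Omega(\mu^{1/3})$. Under exponential phase checking with no tolerance, CLiME has ratio $\Theta(\log T)$ and the optimum is $\Theta((\log\log T)^2)$. With constant tolerance, our algorithm achieves the regret bound stated for CLiME using $O(\mathrm{OPT}+d)$ conversations.

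## 1 Introduction

A conversational recommender system learns from the user's reactions to recommended items and from the answers to questions about *key terms*. Conversational contextual bandits [15] model both kinds of feedback as noisy linear measurements of a preference vector. Questions cause no regret, but they interrupt the user, so their number matters.

Liu et al. [10] proposed CLiME to control this number. At rounds chosen by an *uncertainty checking function*, CLiME diagonalizes its covariance matrix. For each eigenvalue below $\alpha t$, it asks about the key term closest to the corresponding eigenvector. The recommended arms supply information for free, and conversations fill the remaining gaps. Two matters are left open.

- **No Benchmark for Necessity.** The analysis in [10] compares the number of conversations only with the worst-case quantity $\alpha dT/c_0^2$. On a given run, far fewer may suffice. Since the deficient directions rotate, a single key term can repair the deficits of many checks without being close to any of their eigenvectors.
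- **Unknown Effect of the Checking Function.** Continuous, fixed interval and exponential phase checking all receive the same guarantee in [10]. It is not known whether this choice changes the number of avoidable conversations.

We resolve both by comparing with OPT, the least number of conversations that maintains the floor for the same recommended arms. This is an online covering problem with matrix constraints. Its demands are indefinite, non-monotone and of arbitrary rank, which places it outside the guarantees of [4, 12].

Our contributions are as follows. Here $c_0$ measures the richness of the key term set and is treated as a constant.

- We propose Conversational LinUCB with Square Roots (CLiSR). It holds $O(\log^2(2\mu)\,\mathrm{OPT}+d)$ conversations on every run. The multiplier has no further dependence on the dimension, the horizon or the number of key terms.
- We prove a matching lower bound for every checking function and tolerance, which also applies to randomized policies.
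- We show that the worst-case ratio of CLiME with $m$ checks is $\Theta(\sqrt m+(1-c_0)m)$.

## 2 Problem Formulation

We use the model of [10]. In round $t\in[T]$, the agent receives a finite arm set $\mathcal A_t\subset\mathbb R^d$. It may hold any number of conversations. Each one selects a vector $k$ from a finite key term set $\mathcal K\subset\mathbb R^d$ and returns $k^\top\theta^*$ plus noise. The agent then recommends $x_t\in\mathcal A_t$ and observes $x_t^\top\theta^*$ plus noise. Its regret is $\mathrm R(T)=\sum_t\max_{x\in\mathcal A_t}(x-x_t)^\top\theta^*$. The following assumptions are also those of [10].

**Assumption 1.** Arms and key terms are unit vectors, and $\|\theta^*\|\le1$.

**Assumption 2.** The noise is conditionally 1-sub-Gaussian.

**Assumption 3.** For every unit vector $v$, some $k\in\mathcal K$ satisfies $|k^\top v|\ge c_0$, where $c_0\in(0,1)$.

Let $Z_t$ be the sum of $kk^\top$ over the conversations held through round $t$, and let $N=\operatorname{tr}Z_T$ be their total number. For $\lambda>0$ and $\alpha\in(0,1]$, define the covariance matrix and the *demand* by
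$$M_t=\lambda I+\sum_{s<t}x_sx_s^\top+Z_t,\qquad B_t=(\alpha t-\lambda)I-\sum_{s<t}x_sx_s^\top .$$
The floor $M_t\succeq\alpha tI$ is equivalent to $Z_t\succeq B_t$.

A checking function is a nonempty set $\mathcal C\subseteq[T]$. Given a tolerance $\varepsilon\in[0,1/2]$, a policy is *admissible* if $M_t\succeq(1-\varepsilon)\alpha tI$ for all $t\in\mathcal C$. The benchmark is allowed no tolerance:
$$\mathrm{OPT}=\min\Big\{n:\ \exists\, k_1,\dots,k_n\in\mathcal K\text{ with }Z^*:=\sum_{i\le n}k_ik_i^\top\succeq B_t\text{ for all }t\in\mathcal C\Big\}.$$
The *competitive ratio* of a policy for $(\mathcal C,\varepsilon,c_0)$ is the supremum of $\mathbb E N/\mathbb E[\mathrm{OPT}+d]$ over all $d,\alpha,\lambda$ and all instances.

**Definition 1 (Effective Number of Checks).** A *chain* is a sequence $t_1<\dots<t_m$ in $\mathcal C$ such that $t_j-t_{j-1}\ge\varepsilon t_m$ for all $j\in[m]$, where $t_0=0$. Let $\mu=\mu(\mathcal C,\varepsilon)$ be the length of a longest chain.

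Thus $\mu=|\mathcal C|$ when $\varepsilon=0$, and $\mu\le1/\varepsilon$ otherwise. We write $A_+$ for the positive part of a symmetric matrix $A$, and $\langle A,B\rangle=\operatorname{tr}(AB)$.

## 3 Algorithm Design

### 3.1 CLiME Algorithm

At a check $t$, CLiME [10] computes the eigendecomposition $(1-\varepsilon)\alpha tI-M_t=\sum_l\delta_lv_lv_l^\top$. For each $\delta_l>0$, it holds $\lceil\delta_l/c_0^2\rceil$ conversations about a key term maximizing $|k^\top v_l|$. The original algorithm has $\varepsilon=0$. It may spread these conversations over the rounds before the next check, which does not change their number.

**Remark 1.** This step need not restore the floor. Suppose $M_t-\alpha tI=\operatorname{diag}(-\delta,0)$ and the selected key term is not $\pm e_1$. Then the direction orthogonal to that key term stays deficient. The proof of Lemma 5 in [10] omits the cross terms responsible for this. Our bounds on CLiME count its conversations whether or not it is admissible.

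### 3.2 CLiSR Algorithm

CLiSR maintains a *plan* $Y\succeq0$ and the matrix $Z$ of conversations held so far. A check that triggers lines 3–7 is called a *session*.

> **Algorithm 1: CLiSR**
>
> **Input:** $\mathcal K,\mathcal C,\varepsilon,\alpha,\lambda,\delta$. **Initialization:** $Y=Z=0$.
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;**if** $t\in\mathcal C$ and $\lambda_{\min}(M_t)<(1-\varepsilon)\alpha t$ **then**
> 3. &emsp;&emsp;$\bar B=B_t-\frac\varepsilon2\alpha tI$, and $\Pi$ is the projector onto the range of $(\bar B-Y)_+$
> 4. &emsp;&emsp;$S=\Pi\bar B\Pi$ and $W=Y+S$
> 5. &emsp;&emsp;$Y=W+W^{1/2}\Pi W^{1/2}$
> 6. &emsp;&emsp;**while** $Y-Z$ has a unit eigenvector $v$ with positive eigenvalue **do**
> 7. &emsp;&emsp;&emsp;query $k\in\arg\max_{k\in\mathcal K}|k^\top v|$ and add $kk^\top$ to $Z$ and $M_t$
> 8. &emsp;recommend $x_t\in\arg\max_{x\in\mathcal A_t}\ x^\top\theta_t+\beta_t\|x\|_{M_t^{-1}}$

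#### 3.2.1 Intuition Overview

Suppose that successive deficient directions share a small common component. CLiME pays for each direction separately, while the benchmark buys the common component once. Line 5 detects such a component. Multiplication by $W^{1/2}$ tilts the deficient subspace towards directions in which earlier purchases have accumulated. This extra purchase costs at most twice as much as the repair in line 4.

#### 3.2.2 Conversation Initiation and Key Term Selection

A session starts below level $(1-\varepsilon)\alpha t$ and restores level $(1-\varepsilon/2)\alpha t$, which keeps sessions apart. Lines 6–7 turn the plan into actual questions, using the same nearest key term search as CLiME.

#### 3.2.3 Arm Selection

Line 8 is LinUCB [1]. Here $\theta_t$ is the ridge estimate from all feedback, and
$$\beta_t=\sqrt\lambda+\sqrt{2\ln(1/\delta)+\ln\det(M_t/\lambda)}.$$
Our bound on conversations holds for any arm selection rule.

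## 4 Theoretical Analysis

All proofs are in the Appendix.

### 4.1 Conversation Analysis of CLiSR Algorithm

Let session $j$ occur in round $t_j$, with matrices $\bar B_j,\Pi_j,S_j,W_j$ and resulting plan $Y_j$. Write $Y$ for the final plan and $\Sigma=\sum_j\operatorname{tr}S_j$. The first two lemmas reduce the problem to bounding $\Sigma$.

**Lemma 1.** For every session, $0\preceq S_j\preceq W_j$, $Y_{j-1}\preceq W_j\preceq Y_j$ and $Y_j\succeq\bar B_j$. Moreover, $\operatorname{tr}Y\le3\Sigma$.

**Lemma 2.** Run lines 6–7 on any increasing sequence of positive semidefinite plans ending in $Y$. Every loop terminates, and the total number of conversations is at most $4(\operatorname{tr}Y+2d)/c_0^2$.

We will charge $\Sigma$ to the eigenvectors of $Z^*$, one at a time. The next lemma shows that few sessions matter for a given eigenvalue $z$.

**Lemma 3.** For every $z>0$, the sessions with $\varepsilon\alpha t_j/2<z$ can be partitioned into sets $J$ and $J'$ such that
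$$|J|\le12\mu^2,\qquad\sum_{j\in J'}\sqrt{\alpha t_j}\le14\sqrt z .$$

The main estimate bounds the charge to one eigenvector. Its proof isolates the part of the spectrum of $W_j$ within a factor $\mathrm{poly}(n)$ of $z$. This is why neither the dimension nor a condition number appears.

**Lemma 4.** Let $u$ be a unit vector, $z>0$, and $J$ a set of at most $n$ sessions, where $n\ge1$. For $j\in J$, let $g_j$ lie in the range of $\Pi_j$ and satisfy $g_jg_j^\top\preceq W_j$. Then
$$\sqrt z\sum_{j\in J}|g_j^\top u|\le\frac12\sum_{j\in J}\|g_j\|^2+\Big(1+\frac{\ln^2(5n^3)}4\Big)z+\frac{u^\top Yu}{12}.$$

**Theorem 1 (Conversations of CLiSR).** CLiSR is admissible, and on every run
$$N\le\frac{720\ln^2(5\mu)\,\mathrm{OPT}+8d}{c_0^2}.$$

**Remark 2.** For $\varepsilon=0$, the proof uses only the symmetry of the demands. Given any $m$ symmetric matrices online, lines 3–5 therefore maintain an increasing positive semidefinite majorant whose trace is within $180\ln^2(5m)$ of the optimum, in every dimension.

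**Corollary 1.** With continuous checking and $\varepsilon=1/2$, CLiSR holds $O((\mathrm{OPT}+d)/c_0^2)$ conversations. With probability at least $1-\delta$,
$$\mathrm R(T)\le4\beta_T\sqrt{2T/\alpha},$$
which is $O(\sqrt{dT\log T/\alpha})$ for fixed $\lambda,c_0,\delta$.

This is the order of regret stated for CLiME in Theorem 2 of [10].

### 4.2 Conversation Analysis of CLiME Algorithm

Both of our lower bounds use arm sets $\{x_t,-x_t\}$, so the demands do not depend on the policy. The following lemma produces prescribed deficits at prescribed rounds. Let $E=\operatorname{span}(e_1,\dots,e_{d-1})$.

**Lemma 5.** Let $\lambda=1$, $\alpha\le1/(2d)$, and let $C\ge Q\ge1$ be integers. Let $0=t_0<t_1<\dots<t_m$ satisfy $\alpha(t_j-t_{j-1})\ge3C$. Take unit vectors $v_j\in E$ and integers $0\le b_j\le C/2$, and put $A_j=(b_j+C)v_jv_j^\top-CI$. There are unit vectors $x_t$, with $x_1,\dots,x_{t_j}$ depending only on $(v_i,b_i)_{i\le j}$, such that:

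1. for every $t$, either $B_t\preceq0$ or $B_t\preceq A_j$ for some $j$;
2. $B_{t_j}\preceq A_j$ and $v_j^\top B_{t_j}v_j\ge b_j-2$;
3. if a unit vector $f$ satisfies $b_j\le Q(f^\top v_j)^2/2$ for all $j$, then $Qff^\top\succeq B_t$ for all $t$.

**Theorem 2 (Conversations of CLiME).** Let $1/2\le c_0^2<1$. There are absolute constants $c_1,c_2>0$ such that the following hold.

(a) If $|\mathcal C|=m$, then on every run $N\le\big(514\sqrt m+704(1-c_0)m\big)(2\,\mathrm{OPT}+d)$.

(b) Suppose $\mathcal C$ contains $t_1<\dots<t_m$ whose gaps, starting from $t_0=0$, are all at least $c_1m^2\max\{1,\varepsilon t_m\}/(1-c_0)$. Then on some instance of dimension $m+2$,
$$N\ge c_2\big(\sqrt m+(1-c_0)m\big)(\mathrm{OPT}+d).$$

For fixed $c_0$, the hypothesis of (b) is met by taking every $\Theta(m^2)$-th member of a longest chain, with $m=\Theta(\mu^{1/3})$. Hence CLiME has ratio $\Omega(\mu^{1/3})$ for every checking function and tolerance.

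### 4.3 Lower Bound for Conversation Scheduling

**Theorem 3 (Conversation lower bound).** Suppose $\mu(\mathcal C,\varepsilon)\ge600$. Put $d=\lfloor(\mu/600)^{1/3}\rfloor+1$, $\alpha=1/(2d)$ and $\lambda=1$. For every key term set satisfying Assumptions 1 and 3, and every admissible randomized policy, there is a fixed sequence of arm sets on which
$$\mathbb EN\ge\frac{c_0^2\ln^2d}{800}\,(\mathrm{OPT}+d)=\Omega(c_0^2\log^2\mu)\,(\mathrm{OPT}+d).$$
This remains true if the benchmark must maintain the floor in every round.

### 4.4 Discussion on Optimality

For constant $c_0$, Theorems 1 and 3 show that the optimal ratio is $\Theta(\log^2\mu)$ when $\mu\ge600$, and $O(1)$ otherwise. We have not optimized the numerical constants or the dependence on $c_0$. The ratio is a supremum over dimensions, and it may be smaller in a fixed dimension.

Two earlier guarantees are closest.

- Elad, Kale and Naor [4] obtain ratio $O(\log n)$ for fractional covering of increasing positive semidefinite demands by $n$ given matrices. Our demands are not of this form. In addition, Assumption 3 and the spherical cap bound force $|\mathcal K|\ge\frac12e^{c_0^2d/2}$, so $\log|\mathcal K|$ is at least linear in $d$.
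- Nikolov, Tang and Ullman [12] obtain a constant ratio for maintaining an increasing matrix of small trace above rank-one demands $q_tq_t^\top$. Theorem 3 shows that no constant ratio is possible for the indefinite demands that arise from recommended arms.

## 5 Evaluation

We report no experiments. Table 1 evaluates the bounds on the three checking functions of [10], for fixed $c_0\in[1/\sqrt2,1)$ and large $\mu$, with $1/0=\infty$.

**Table 1: Competitive ratios for the number of conversations.**

| Checking function | Order of $\mu$ | CLiME, $\varepsilon=0$ | Optimal, $\varepsilon=0$ | Optimal, $\varepsilon>0$ and $T\to\infty$ |
|---|---|---|---|---|
| Continuous | $\min\{T,1/\varepsilon\}$ | $\Omega(T^{1/3})$ | $\Theta(\log^2T)$ | $\Theta(\log^2\frac1\varepsilon)$ |
| Fixed interval $P$ | $\min\{T/P,1/\varepsilon\}$ | $\Omega((T/P)^{1/3})$ | $\Theta(\log^2\frac TP)$ | $\Theta(\log^2\frac1\varepsilon)$ |
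| Exponential phase | $\log\min\{T,1/\varepsilon\}$ | $\Theta(\log T)$ | $\Theta((\log\log T)^2)$ | $\Theta((\log\log\frac1\varepsilon)^2)$ |

In each row, an initial segment of the checks is a chain of the stated length. No chain is longer in order, because a chain satisfies $m\varepsilon\le1$ and $t_1\ge\varepsilon t_m$. The entry $\Theta(\log T)$ follows from Theorem 2, with part (b) applied to the later half of the checks.

## 6 Related Work

Zhang et al. [15] introduced conversational contextual bandits, and Wang et al. [13] developed explorative key term selection. Li, Liu and Lui [9] used deficient eigenvectors to trigger conversations for fixed arm sets, and CLiME [10] does so for changing arm sets. Zou, Zeng and Zuo [16] combine information gain with coverage of the least observed direction under a prescribed schedule. A similar eigenvector rule appears in sensor placement [7]. To our knowledge, none of these works gives a competitive ratio for the number of questions.

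Online semidefinite covering originates in [4] and was extended to predictions in [5]. It builds on online linear covering [2]. Comparing a policy that has a tolerance with a benchmark that has none is a form of resource augmentation [8].

Two ingredients of our proofs have antecedents. First, the signed Hilbert-matrix construction in Theorem 3 is adapted from the example for the vector Carleson embedding theorem of Nazarov, Pisier, Treil and Volberg [11]. Resolvent potentials also occur in that literature. Second, Xie et al. [14] bound the operator norm of a sum of whitened matrix increments by a product of two logarithms, which depend on the dimension and the spectral range. The middle term in Lemma 4 is an estimate of this kind. What removes the dimension here is the decomposition (3) below, which gives each eigenvector of the benchmark its own spectral window and its own set of sessions.

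## 7 Conclusion

Across dimensions, the price of not knowing future recommendations is determined by the effective number of uncertainty checks. Querying deficient eigenvectors pays polynomially in this number. A square-root tilt reduces the price to its squared logarithm, and no policy improves on that order. With a constant tolerance on the floor, the price is constant and the regret bound keeps its order.

## A Appendix

Facts F1–F4 are stated in Section A.10.

### A.1 Proof of Lemma 1

We have $S_j=\Pi_jY_{j-1}\Pi_j+(\bar B_j-Y_{j-1})_+$. By induction from $Y_0=0$, this gives $0\preceq S_j\preceq W_j$ and $Y_{j-1}\preceq W_j\preceq Y_j$. It also gives
$$W_j\succeq Y_{j-1}+(\bar B_j-Y_{j-1})_+\succeq\bar B_j .$$
Finally,
$$\operatorname{tr}(W_j^{1/2}\Pi_jW_j^{1/2})=\operatorname{tr}(\Pi_jY_{j-1}\Pi_j)+\operatorname{tr}S_j\le2\operatorname{tr}S_j,$$
so $\operatorname{tr}Y_j-\operatorname{tr}Y_{j-1}\le3\operatorname{tr}S_j$. ∎

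### A.2 Proof of Lemma 2

Let $A$ be the current plan minus $Z$, and put
$$\Phi(A)=\operatorname{tr}(A+2I)_+=\max_{0\preceq P\preceq I}\langle P,A+2I\rangle .$$
The potential is nonnegative and starts at $2d$. Increasing the plan by $\Delta\succeq0$ raises it by at most $\operatorname{tr}\Delta$. It suffices to show that each conversation lowers it by at least $c_0^2/4$.

Let $Av=\nu v$ with $\nu>0$, and let $A'=A-kk^\top$. Let $P$ be the spectral projector of $A'$ for $[-2,\infty)$. Then
$$\Phi(A)\ge\langle P,A+2I\rangle=\Phi(A')+\|Pk\|^2.$$
Since $(A'-\nu I)v=-(k^\top v)k$, we have $|k^\top v|\ge(\nu+2)\|(I-P)v\|$. Therefore
$$\|Pk\|\ge|k^\top Pv|\ge|k^\top v|-\|(I-P)v\|\ge|k^\top v|/2\ge c_0/2.\qquad∎$$

### A.3 Proof of Lemma 3

If $\varepsilon=0$, there are at most $\mu$ sessions, and we put them all in $J$. Now let $\varepsilon>0$.

By Lemmas 1 and 2, session $j$ ends with $M_{t_j}\succeq(1-\varepsilon/2)\alpha t_jI$. As $M_t$ is increasing, the next session satisfies $(1-\varepsilon)t_{j+1}>(1-\varepsilon/2)t_j$. Hence $t_{j+1}-t_j>\varepsilon t_{j+1}/2$. This gives two counts.

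*(i) An interval $(x/2,x]$ contains at most $4\mu$ sessions.* Consecutive sessions in it are more than $\varepsilon x/4$ apart, and the first occurs after $x/2\ge\varepsilon x$. So every fourth session, starting from the first, forms a chain.

*(ii) An interval $(\varepsilon x,x]$ contains at most $4\mu^2$ sessions.* Select its first session, and then repeatedly select its first session at least $\varepsilon x$ after the last selected one. The selected rounds form a chain, so there are at most $\mu$ of them. Every session in the interval lies in $[t,t+\varepsilon x)\subseteq[t,2t)$ for some selected $t$. By (i), applied with right endpoint $2t-1$, each $[t,2t)$ contains at most $4\mu$ sessions.

Among the sessions with $t_j<2z/(\varepsilon\alpha)$, put those with $t_j\le z/(\alpha\mu^2)$ in $J'$ and the others in $J$. By (i),
$$\sum_{j\in J'}\sqrt{\alpha t_j}\le4\mu\cdot\frac{\sqrt z}{\mu}\sum_{l\ge0}2^{-l/2}\le14\sqrt z .$$
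Since $2\mu^2\le4^\mu$, the interval $(z/(\alpha\mu^2),2z/\alpha]$ is covered by $2\mu$ intervals of type (i). The interval $(2z/\alpha,2z/(\varepsilon\alpha)]$ is of type (ii). Thus $|J|\le8\mu^2+4\mu^2$. ∎

### A.4 Proof of Lemma 4

Put $a=z/n^2$, $b=5nz$ and $L=\ln(b/a)=\ln(5n^3)$. For $w\ge0$, define
$$h_1(w)=\frac1\pi\int_a^b\frac{\sqrt w\,ds}{\sqrt s\,(w+s)},\qquad h_2(w)=\frac1\pi\int_b^\infty\frac{\sqrt w\,ds}{\sqrt s\,(w+s)},\qquad h_0=1-h_1-h_2 .$$
For $w>0$, the same expression over $(0,\infty)$ equals $1$, so $h_0(w)$ is its part over $(0,a)$. Hence, for all $w\ge0$,
$$0\le\sqrt w\,h_0(w)\le\frac2\pi\sqrt a,\qquad0\le h_2(w)\le\frac2\pi\sqrt{w/b}.\tag{1}$$
We split $u=h_0(W_j)u+h_1(W_j)u+h_2(W_j)u$.

*Low part.* Since $g_jg_j^\top\preceq W_j$, (1) gives $|g_j^\top h_0(W_j)u|\le\|W_j^{1/2}h_0(W_j)u\|\le\sqrt a$. After multiplying by $\sqrt z$ and summing, the contribution is at most $n\sqrt{az}=z$.

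*High part.* Since $W_j\preceq Y$, (1) gives
$$z\sum_{j\in J}\|h_2(W_j)u\|^2\le\frac{4nz}{\pi^2b}\,u^\top Yu\le\frac{u^\top Yu}{12}.$$

*Middle part.* Let $V_j=W_j^{1/2}\Pi_j$ and $R_j(s)=(W_j+sI)^{-1}$. Then $Y_j=W_j+V_jV_j^\top$ and $V_j^\top R_jV_j\preceq I$. By the Woodbury identity,
$$R_j-(Y_j+sI)^{-1}=R_jV_j(I+V_j^\top R_jV_j)^{-1}V_j^\top R_j\succeq\tfrac12R_jV_jV_j^\top R_j .$$
Also $R_j\preceq(Y_{j-1}+sI)^{-1}$. Telescoping over all sessions yields
$$\sum_j\|V_j^\top R_j(s)u\|^2\le2/s.\tag{2}$$
Now $\Pi_jh_1(W_j)u=\frac1\pi\int_a^bs^{-1/2}V_j^\top R_j(s)u\,ds$. By Cauchy–Schwarz and (2),
$$\sum_j\|\Pi_jh_1(W_j)u\|^2\le\frac L{\pi^2}\int_a^b\frac2s\,ds\le\frac{L^2}4 .$$

To finish, apply $\sqrt z\,|g_j^\top y|\le\frac14\|g_j\|^2+z\|y\|^2$ to $y=\Pi_jh_1(W_j)u$ and to $y=h_2(W_j)u$. Using $g_j=\Pi_jg_j$ and adding the three parts gives the claim. ∎

### A.5 Proof of Lemma 5

Call the rounds with $n<\alpha t\le n+1$ *frame* $n$, for $n\ge0$. Each frame has at least $2d$ rounds. We define the arms for all frames and discard those after round $T$. Put $D_n=nI-\sum_{\alpha s\le n}x_sx_s^\top$. For $t$ in frame $n$,
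$$D_{n+1}-2I\preceq B_t\preceq D_n .$$

In each frame, we play each vector of some orthonormal basis of $E$ zero, one or two times, and we play $e_d$ in the remaining rounds. Then $D_n$ is block diagonal. Since $e_d$ is played at least twice per frame, $e_d^\top D_ne_d\le-n$. On $E$, the increment $D_{n+1}-D_n$ can be any symmetric matrix with eigenvalues in $\{-1,0,1\}$.

Let $n_j$ be the frame of $t_j$. We choose the following increments on $E$:

- $-I$ in the first $C$ frames;
- $v_jv_j^\top$ in the $b_j+C$ frames ending with frame $n_j$;
- $-v_jv_j^\top$ in the next $b_j+C$ frames;
- zero in all other frames.

We use a basis determined by $v_j$ in the middle two cases and the standard basis otherwise. The stretches are disjoint, because $n_1+1\ge3C$, $n_{j+1}-n_j\ge3C$ and $b_j+C\le3C/2$. The claimed dependence of the arms follows.

For $n\le C$ we have $D_n\preceq0$. Every later $D_n$ is at most some $A_j$. Moreover, $D_{n_j}\preceq A_j$, and $D_{n_j+1}$ equals $A_j$ on $E$. This proves items 1 and 2.

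For item 3, the Sherman–Morrison formula and $Q\le C$ give
$$v_j^\top(CI+Qff^\top)^{-1}v_j=\frac1C\Big(1-\frac{Q(f^\top v_j)^2}{C+Q}\Big)\le\frac{1-b_j/C}C\le\frac1{b_j+C}.$$
Hence $(b_j+C)v_jv_j^\top\preceq CI+Qff^\top$, that is, $A_j\preceq Qff^\top$. Now apply item 1. ∎

### A.6 Proof of Theorem 1

Each session ends with $Z\succeq Y_j\succeq\bar B_j$, so CLiSR is admissible.

Write $Z^*=\sum_iz_iu_iu_i^\top$ with orthonormal $u_i$ and $z_i>0$, so that $\sum_iz_i=\mathrm{OPT}$. For session $j$, let
$$I_j=\{i:z_i>\varepsilon\alpha t_j/2\},\qquad U_j=\sum_{i\in I_j}z_iu_iu_i^\top.$$
Then $U_j\succeq Z^*-\frac\varepsilon2\alpha t_jI\succeq\bar B_j$, and hence $S_j\preceq\Pi_jU_j\Pi_j$.

By F1, $S_j^{1/2}=\Pi_jU_j^{1/2}C_j$ for some matrix $C_j$ with $\|C_j\|\le1$. Put $g_{ij}=S_j^{1/2}C_j^\top u_i$. Since $S_j^{1/2}\Pi_j=S_j^{1/2}$,
$$\operatorname{tr}S_j=\operatorname{tr}(C_jS_j^{1/2}U_j^{1/2})=\sum_{i\in I_j}\sqrt{z_i}\,g_{ij}^\top u_i,\qquad\sum_ig_{ij}g_{ij}^\top\preceq S_j.\tag{3}$$
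In particular, $g_{ij}$ lies in the range of $\Pi_j$, $g_{ij}g_{ij}^\top\preceq W_j$, and $\sum_{i,j}\|g_{ij}\|^2\le\Sigma$. Since $\bar B_j\preceq\alpha t_jI$, we also have $\|g_{ij}\|\le\sqrt{\alpha t_j}$.

Fix $i$, and apply Lemma 3 with $z=z_i$ to the sessions with $i\in I_j$. The sessions in $J'$ contribute at most $14z_i$ to the sum of the identities (3). For those in $J$, apply Lemma 4 with $n=12\mu^2$, and write $L=\ln(5n^3)$. Summing over $i$ gives
$$\Sigma\le14\,\mathrm{OPT}+\frac\Sigma2+\Big(1+\frac{L^2}4\Big)\mathrm{OPT}+\frac{\operatorname{tr}Y}{12}.$$
By Lemma 1, the last term is at most $\Sigma/4$. Since $L\le6\ln(5\mu)$ and $60\le24\ln^25$,
$$\Sigma\le(60+L^2)\,\mathrm{OPT}\le60\ln^2(5\mu)\,\mathrm{OPT}.$$
Thus $\operatorname{tr}Y\le180\ln^2(5\mu)\,\mathrm{OPT}$, and Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Here $\mu\le2$, which gives the bound on $N$. Admissibility gives $\|x_t\|_{M_t^{-1}}\le\sqrt{2/(\alpha t)}$. On the event of F4, the UCB rule has instantaneous regret at most $2\beta_t\|x_t\|_{M_t^{-1}}$. Summing over $t$ gives $\mathrm R(T)\le4\beta_T\sqrt{2T/\alpha}$.

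Finally, $\ln\det(M_T/\lambda)\le d\ln(1+(T+N)/(\lambda d))$. Lemma 2, applied to the single plan $\alpha TI$, gives $\mathrm{OPT}\le4d(\alpha T+2)/c_0^2$. Hence $\beta_T=O(\sqrt{d\log T})$. ∎

### A.7 Proof of Theorem 2(a)

Put $U=2Z^*+I$ and $\eta=2(1-c_0)$. Work in an eigenbasis of $U$, with eigenvalues $z_1\ge\dots\ge z_d>0$.

At check $j$, let $Z^{(j-1)}$ be the matrix of earlier conversations and $\Pi_j$ the projector onto the deficient eigenvectors $v_l$. Let $k_l$ be the selected key terms, signed so that $k_l^\top v_l\ge c_0$, and let $n_l=\lceil\delta_l/c_0^2\rceil\le2\delta_l+1$. Let $V_j$ and $K_j$ have columns $\sqrt{n_l}\,v_l$ and $\sqrt{n_l}\,k_l$, padded with zeros to size $d\times d$. Then
$$\sum_j\|K_j\|_F^2=N,\qquad\sum_j\|K_j-V_j\|_F^2\le\eta N.$$
Feasibility of $Z^*$ gives $\Pi_jZ^{(j-1)}\Pi_j+\sum_{\delta_l>0}\delta_lv_lv_l^\top\preceq\Pi_jZ^*\Pi_j$. Therefore
$$\Pi_jZ^{(j-1)}\Pi_j+V_jV_j^\top\preceq\Pi_jU\Pi_j.\tag{4}$$
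Taking traces gives $N\le m\operatorname{tr}U$. This proves the claim if $\rho:=m^{-1/2}+176\eta$ exceeds $16$. Assume from now on that $\rho\le16$.

*Splitting by scale.* Choose an orthogonal matrix $O_j$ such that $V_jO_j$ is lower triangular. Let $g_{ij}$ and $h_{ij}$ be the $i$-th columns of $V_jO_j$ and $K_jO_j$. Fix $\tau\in2^{\mathbb Z}$. Let $I_\tau=\{i:\tau/2<z_i\le\tau\}$, and let $U_\tau$ be the part of $U$ with eigenvalues at most $\tau$. Define
$$G_j=\sum_{i\in I_\tau}g_{ij}g_{ij}^\top,\quad\Delta_j=\sum_{i\in I_\tau}h_{ij}h_{ij}^\top,\quad r_j=\sum_{i\in I_\tau}\|g_{ij}-h_{ij}\|^2,\quad H_j=\sum_{s\le j}\Delta_s .$$
The range of $G_j$ lies in the ranges of both $\Pi_j$ and $U_\tau$, and $G_j\preceq V_jV_j^\top$. So (4) gives $\|G_j\|\le\tau$.

We have $H_{j-1}\preceq Z^{(j-1)}$, and $xx^\top\preceq2yy^\top+2(x-y)(x-y)^\top$ for all $x,y$. Together with (4), these give
$$\begin{aligned}\langle H_j,G_j\rangle&\le\langle Z^{(j-1)}+2G_j,G_j\rangle+2\tau r_j\\&\le2\langle U_\tau,G_j\rangle+2\tau r_j\\&\le4\langle U_\tau,\Delta_j\rangle+6\tau r_j .\end{aligned}\tag{5}$$

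*A truncated quadratic potential.* Let $F(w)=\int_0^w\min\{s,16\tau\}\,ds$. Then $0\preceq F'(H_j)\preceq H_j$ and $F'(H_j)\preceq16\tau I$. By F2 and (5),
$$\begin{aligned}\operatorname{tr}F(H_j)-\operatorname{tr}F(H_{j-1})&\le\langle F'(H_j),\Delta_j\rangle\\&\le2\langle H_j,G_j\rangle+32\tau r_j\\&\le8\langle U_\tau,\Delta_j\rangle+44\tau r_j.\end{aligned}\tag{6}$$
For $0\le a\le16\tau$ and $w\ge0$, we have $aw\le F(w)+a^2/2$. Expanding in the two eigenbases gives
$$\langle A,H_m\rangle\le\operatorname{tr}F(H_m)+\tfrac12\|A\|_F^2\qquad\text{whenever }0\preceq A\preceq16\tau I.\tag{7}$$
Summing (6) and using (7) with $A=16U_\tau$, we obtain
$$\operatorname{tr}F(H_m)\le128\|U_\tau\|_F^2+88\tau\sum_jr_j.$$
The rank of $H_m$ is at most $m|I_\tau|$. Using (7) with $A$ equal to $\rho\tau$ times the projector onto its range, we get
$$\operatorname{tr}H_m\le\frac{128\|U_\tau\|_F^2}{\rho\tau}+\frac{88}\rho\sum_jr_j+\frac{\rho m\tau|I_\tau|}2 .$$

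*Summing over scales.* The left sides sum to $N$, and the errors $r_j$ sum to at most $\eta N$. Both $\sum_\tau\|U_\tau\|_F^2/\tau$ and $\sum_\tau\tau|I_\tau|$ are at most $2\operatorname{tr}U$. Hence
$$N\le256\sqrt m\operatorname{tr}U+N/2+(\sqrt m+176\eta m)\operatorname{tr}U.$$
Since $\operatorname{tr}U=2\,\mathrm{OPT}+d$, the claim follows. ∎

### A.8 Proof of Theorem 2(b)

All angles in this proof are between lines. Let $d=m+2$, $\alpha=1/(2d)$, $\lambda=1$ and $f=e_{m+1}$. Put $\omega=\frac14\arccos c_0\le\pi/16$. Then $\omega^2\ge(1-c_0)/8$ and $\sin^2\omega\ge(1-c_0)/20$.

Let $p=\max\{1/(4\sqrt m),\sin^2\omega\}\le1/4$. Set $q=p$ if the first term attains the maximum, and $q=0$ otherwise. In both cases $mpq\le1/16$. For $j\in[m]$, define
$$v_j=\sqrt p\,f+\sqrt{1-p}\,e_j,\qquad k_j=\sqrt q\,f+\sqrt{1-q}\,e_j .$$
The angle between $v_j$ and $k_j$ is at most $\omega$. The angles from $v_j$ to $f$ and to $k_i$, $i\ne j$, are at least $\pi/3$.

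*Key terms.* Take a finite $\omega$-net of the sphere. Delete its points at angle less than $2\omega$ from some $v_j$, and add $f,k_1,\dots,k_m$. Every direction is within $4\omega$ of the resulting set $\mathcal K$, so Assumption 3 holds. For a direction at angle less than $\omega/2$ from $v_j$, the unique nearest key term is $k_j$.

*Arms.* Put
$$\gamma=\max\{1,\varepsilon t_m\},\quad Q=\lceil64m\gamma\rceil,\quad C=\lceil Q/\omega^2\rceil,\quad b_j=b=\lfloor pQ/2\rfloor.$$
Then $3C/\alpha=O(m^2\gamma/(1-c_0))$, so Lemma 5 applies if $c_1$ is large enough. Item 3 gives $\mathrm{OPT}\le Q$, and thus $\mathrm{OPT}+d\le2Q$.

*Behaviour of CLiME.* A deficient eigenvector $w$ at a check $t$ satisfies $w^\top B_tw>0$. If $B_t\preceq A_j$, this forces $\tan^2\angle(w,v_j)<b/C\le\omega^2/8$, so CLiME asks about $k_j$. By item 1, it never asks about anything other than $k_1,\dots,k_m$. Let $N_j$ be the number of conversations about $k_j$.

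At check $t_j$, the largest deficit $\delta$ is at least $b-2-\varepsilon\alpha t_m-v_j^\top Zv_j$, by item 2. If $\delta>0$, CLiME adds at least $\delta/c_0^2$ copies of $k_j$, and $(k_j^\top v_j)^2\ge c_0^2$. Whether or not $\delta>0$, it follows that
$$N_j+pqN\ge v_j^\top Z_Tv_j\ge pQ/2-3-\varepsilon\alpha t_m\ge pQ/4 .$$
The last step uses $pQ/4\ge4\gamma$. Summing over $j$ gives $\frac{17}{16}N\ge mpQ/4$. Therefore $N\ge\frac{mp}{10}(\mathrm{OPT}+d)$, where $mp\ge\max\{\sqrt m/4,(1-c_0)m/20\}$. ∎

### A.9 Proof of Theorem 3

Take a longest chain, with last round $t^*$ and smallest gap $\gamma\ge\max\{1,\varepsilon t^*\}$. Let $m=d-1$, so that $600m^3\le\mu$. Keep every $600m^2$-th member of the chain, and call the first $m$ of these $t_1,\dots,t_m$.

Put $C=Q=\lfloor200m^2\alpha\gamma\rfloor$. Then $\alpha(t_j-t_{j-1})\ge3C$. Since $\alpha\ge1/(4m)$,
$$Q\ge8m(3+\varepsilon\alpha t^*).\tag{8}$$

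*The instance.* Draw independent uniform signs $\sigma_1,\dots,\sigma_m$, and define
$$f=\frac1{\sqrt m}\sum_{i\le m}\sigma_ie_i,\qquad\phi_j=\sum_{i\le j}\frac{\sigma_ie_i}{j-i+1},\qquad v_j=\frac{\phi_j}{\|\phi_j\|}.$$
Then $\|\phi_j\|^2\le2$ and $f^\top\phi_j=\mathsf H_j/\sqrt m$, where $\mathsf H_j$ is the $j$-th harmonic number.

Apply Lemma 5 with $b_j=\lfloor Q(f^\top v_j)^2/2\rfloor$, which does not depend on the signs. Fix $\theta^*$, and take the noise independent of the signs. The history through round $t_j$ is then independent of $\sigma_{j+1},\dots,\sigma_m$.

*The benchmark.* By item 3, $Qff^\top\succeq B_t$ in every round. Apply Lemma 2 to this single plan. Since $Q\ge24m\ge12d$,
$$\mathrm{OPT}+d\le(4Q+9d)/c_0^2\le5Q/c_0^2 .$$

*The policy.* Admissibility, item 2 and (8) give $v_j^\top Z_{t_j}v_j\ge Q(f^\top v_j)^2/2-Q/(8m)$. Multiplying by $\|\phi_j\|^2$ yields $\phi_j^\top Z_{t_j}\phi_j\ge Q\mathsf H_j^2/(4m)$. Also $\frac1m\sum_j\mathsf H_j\ge\frac1m\ln((m+1)!)\ge\frac12\ln d$. By Jensen's inequality,
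$$\sum_j\phi_j^\top Z_{t_j}\phi_j\ge\frac{Q\ln^2d}{16}.\tag{9}$$

A key term $k$ asked in $(t_{r-1},t_r]$ contributes $\sum_{j\ge r}(k^\top\phi_j)^2$ to the left side of (9). Condition on $\sigma_1,\dots,\sigma_r$ and on the history through $t_r$. Writing $k^{(i)}$ for the coordinates of $k$, the expected contribution is
$$\sum_{j\ge r}\Big(\sum_{i\le r}\frac{\sigma_ik^{(i)}}{(j-r)+(r-i)+1}\Big)^2+\sum_{i=r+1}^m(k^{(i)})^2\sum_{j=i}^m\frac1{(j-i+1)^2}.$$
By F3, the first term is at most $\pi^2\sum_{i\le r}(k^{(i)})^2$. The second is at most $\frac{\pi^2}6\sum_{i>r}(k^{(i)})^2$. So the expected contribution is at most $\pi^2$.

Taking expectations in (9) gives $\mathbb EN\ge Q\ln^2d/(16\pi^2)\ge Q\ln^2d/160$. Some fixed choice of signs attains this bound. Combining it with the bound on the benchmark proves the theorem. ∎

### A.10 Technical Inequalities

**F1 (Douglas [3]).** If $AA^\top\preceq FF^\top$, then $A=FC$ for some matrix $C$ with $\|C\|\le1$.

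**F2 (Klein's inequality).** If $F$ is convex and continuously differentiable on $[0,\infty)$ and $A,B\succeq0$, then $\operatorname{tr}F(A)-\operatorname{tr}F(B)\le\langle F'(A),A-B\rangle$.

**F3 (Hilbert's inequality [6]).** The matrix $\big(1/(a+b+1)\big)_{a,b\ge0}$ has operator norm at most $\pi$ on $\ell_2$.

**F4 (Theorem 2 of [1]).** Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $t$,
$$\|\theta_t-\theta^*\|_{M_t}\le\sqrt\lambda+\sqrt{2\ln(1/\delta)+\ln\det(M_t/\lambda)}.$$
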